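# The approximability of ℓ₁- and ℓ∞-norm low-rank approximation under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a well-conditioned matrix can be approximated at rank $r$ in the entrywise $\ell_p$-norm, for $p\in\{1,\infty\}$. The answer depends on one number $\gamma$: the optimal error divided by the $r$-th singular value of the optimally reweighted input. For both norms, the best ratio attainable in polynomial time is $1+\Theta(\gamma)$ as $\gamma\to0$, with constants independent of the rank and the dimensions. For $p=\infty$ the threshold is exactly $1+\gamma+o(\gamma)$, and beating it is NP-hard already at rank two. For $p=1$ and any bounded $\gamma$, we obtain a $(1+\varepsilon)$-approximation in time $(mn)^{O(\log mn)}$ at every rank. Under the exponential time hypothesis, this running time is essentially necessary to beat $1+c\gamma$. No randomness, incoherence or warm start is assumed, and the rank is never relaxed.

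## 1 Introduction

The subject of this paper is the problem
$$\mathrm{OPT}=\min_{\operatorname{rank}X\le r}|M-X|_p,\qquad p\in\{1,\infty\},\tag{1}$$
where $M\in\mathbb R^{m\times n}$, the norm is entrywise, and $r$ is part of the input. The case $p=1$ is a robust form of principal component analysis. The case $p=\infty$ arises when a low-rank matrix must be recovered from its rounded entries [12].

Both cases are NP-hard at rank one [12, 13]. For $p=1$, Song, Woodruff and Zhong [25] obtain ratio $\mathrm{poly}(r)\log n$ in polynomial time. Chierichetti et al. [9] treat all $p$, with ratios that also grow with $r$. Approximation schemes are known for $0<p<2$ [4] and for even $p>2$ [2], but they take time $(mn)^{\mathrm{poly}(r/\varepsilon)}$. The faster scheme of [19] relaxes the rank and is still exponential in $r$.

Kyrillidis [16] asked which knowledge about an instance would allow a $(1+\varepsilon)$-approximation in polynomial time. His smoothed gradient method assumes that OPT, the norm of the solution and an $r$-th singular value are known. It also needs a good initial point, and he observes that the available condition for finding one is hard to meet. This leaves open what good conditioning actually buys.

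**Our approach and main contributions:** We measure conditioning by the ratio $\gamma=\mathrm{OPT}/h$, where $h$ is the $\ell_p$ analogue of $\sigma_r(M)$ defined in Section 2. A linear fractional change of variables maps the rank constraint exactly onto an affine space (Section 3). After a suitable reweighting of $M$, which we find by cutting planes (Section 4), this map distorts the objective by only $1+O(\gamma)$. The results are:

- For both norms and $\gamma<1/8$, we obtain ratio $(1-6\gamma)/(1-8\gamma)=1+2\gamma+O(\gamma^2)$ in polynomial time, at every rank (Theorem 5.1).
- For $p=\infty$, we obtain ratio $1+\gamma+O(\gamma^2)$. Ratio $1+(1-\varepsilon)\gamma$ is NP-hard for all small $\gamma$, so the leading constant is optimal (Theorems 5.2 and 6.1).
- For $p=1$ and $\gamma\le\Gamma$, with $\Gamma\geq1$ arbitrary, we obtain ratio $1+\varepsilon$ in time $(mn)^{\mathrm{poly}(\Gamma/\varepsilon)\log mn}$. The rank does not appear in the exponent (Theorem 5.3).
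- For $p=1$, ratio $1+c\gamma$ needs time $(mn)^{(\log mn)^{1-o(1)}}$ under the exponential time hypothesis, ETH (Theorem 6.2).

Section 7 lists what remains open. The proofs are in Section 8, and Section 9 gives the origins of the tools.

## 2 Notation and assumptions

*Notation.* We write $|\cdot|_2$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|x\|_p$ for vector norms. We fix a minimizer $X^\star$ of (1) and set $E^\star=M-X^\star$. For $G\in\mathbb R^{n\times m}$, let
$$\|G\|=\max\{|x^\top Gy|:\|x\|_p\le1,\ \|y\|_p\le1\}.$$
For $p=1$ this equals $|G|_\infty$.

**Definition 2.1.** A *weight* is a positive semidefinite matrix that, for $p=\infty$, is diagonal with trace at most 1, and, for $p=1$, has diagonal entries at most 1. Let $\mathcal W$ be the convex set of pairs $(P,Q)$ of weights of orders $m$ and $n$, and write $Y[P,Q]=P^{1/2}YQ^{1/2}$. Define
$$h=\max_{(P,Q)\in\mathcal W}\sigma_r(M[P,Q]),\qquad \gamma=\gamma(M)=\mathrm{OPT}/h .$$

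The definition immediately gives
$$\|P^{1/2}x\|_2\le\|x\|_p,\qquad |E[P,Q]|_2\le|E|_p,\qquad\text{and, for }p=1,\quad\|E[P,Q]\|_*\le|E|_1.\tag{2}$$
The next lemma relates $h$ to the optimum $\mathrm{OPT}_{r-1}$ at rank $r-1$.

**Lemma 2.2.** $h\le\mathrm{OPT}_{r-1}\le rh+(r+1)\mathrm{OPT}$.

Thus $\gamma\le\Gamma$ whenever $\mathrm{OPT}_{r-1}\ge(r+1+r/\Gamma)\,\mathrm{OPT}$.

*Assumptions.* The matrix $M$ is rational and has rank greater than $r$. Running times omit factors polynomial in its bit length. OPT is within a factor $\sqrt{mn}$ of the Frobenius error of the truncated SVD, so it can be guessed on a geometric grid.

We describe SVDs and convex programs as exact. Their computation to inverse-exponential accuracy suffices, since the estimates leave slack. The one identity needed exactly is $GMG=G$, and Section 4 explains how to keep it in rational arithmetic.

## 3 An exact linearization of the rank constraint

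Call $G$ an *outer inverse* of $M$ if $GMG=G$. It defines two projections and a linear space:
$$\Pi=I-MG,\qquad \Pi'=I-GM,\qquad \mathcal T=\{T:\Pi T\Pi'=0\}.$$
Consider the mutually inverse maps
$$\phi(E)=E(I-GE)^{-1},\qquad \psi(F)=F(I+GF)^{-1}.$$
If $F=\phi(E)$, then $(I-GE)^{-1}=I+GF$ and $F=E+EGF$.

**Lemma 3.1.** *If $G$ is an outer inverse of $M$ and $F=\phi(E)$, then*
$$\operatorname{rank}(M-E)=\operatorname{rank}G+\operatorname{rank}\big(\Pi(M-F)\Pi'\big).$$

When $G$ has rank $r$, the constraint $\operatorname{rank}(M-E)\le r$ therefore becomes the affine constraint $F\in M+\mathcal T$. The projections may have large norms, but these norms do not enter the following bounds.

**Lemma 3.2.** *Let $G\in\mathbb R^{n\times m}$ be arbitrary, with $\|G\|\le g$.*

*(a) $|EGF|_p\le g|E|_p|F|_p$, and $GE$ has spectral radius at most $g|E|_p$.*

*(b) If $E\neq0$ and $g|E|_p<1$, then $1/|\phi(E)|_p\ge1/|E|_p-g$. The same holds for $\psi$.*

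*(c) If $\Xi=F-E-EGF$ satisfies $g|\Xi|_p<1$, then $\psi(F)$ exists and*
$$|\psi(F)-E|_p\le|\Xi|_p\,\frac{1+g|E|_p}{1-g|\Xi|_p}.$$

## 4 Reweighting and the choice of outer inverse

Let $U\Sigma V^\top$ be the rank-$\rho$ truncated SVD of $M[P,Q]$, with smallest retained singular value $s>0$. Set
$$A=\Sigma^{-1/2}U^\top P^{1/2},\qquad B=\Sigma^{-1/2}V^\top Q^{1/2},\qquad G=B^\top A.\tag{3}$$
Then $AMB^\top=I$, so $G$ is an outer inverse of rank $\rho$. By (2), $A$ and $B$ have norm at most $s^{-1/2}$ from $\ell_p$ to $\ell_2$. Hence $\|G\|\le1/s$. At finite precision, round $A$ and $B$ and use $G=B^\top(AMB^\top)^{-1}A$, which is an exact rational outer inverse.

For $\rho=r$ we want $s$ close to $h$. At poorly chosen weights, the smallest singular directions of $X^\star$ can be hidden by $E^\star$. The next lemma shows that good weights can nevertheless be found from a cold start.

**Lemma 4.1.** *If $\gamma<1/8$, one can find in polynomial time $(P,Q)\in\mathcal W$ with $\sigma_r(M[P,Q])\ge h-6\,\mathrm{OPT}$.*

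## 5 Approximate solvers for ℓp-norm low-rank approximation

> **Algorithm 1** ($p\in\{1,\infty\}$)
> 1. Find $(P,Q)$ by Lemma 4.1. Form $A,B,G,s$ by (3) with $\rho=r$.
> 2. Solve the linear program $\lambda=\min\{|F|_p:F\in M+\mathcal T\}$.
> 3. Output $X=M-\psi(F)$.

**Theorem 5.1.** *If $\gamma<1/8$, Algorithm 1 runs in polynomial time and returns a matrix $X$ of rank $r$ with*
$$|M-X|_p\le\frac{1-6\gamma}{1-8\gamma}\,\mathrm{OPT}.$$
*With any other weights for which $s>2\,\mathrm{OPT}$, its ratio is at most $1/(1-2\,\mathrm{OPT}/s)$.*

*Analytical complexity:* Once the weights are chosen, the cost is one SVD, one linear program with $O(mn)$ variables and constraints, and one matrix inversion.

Algorithm 1 pays for the quadratic term $EGE$ twice, once in $\phi$ and once in $\psi$. For $p=\infty$, a convex relaxation of this term saves one of the two payments.

> **Algorithm 2** ($p=\infty$)
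> 1. Run Algorithm 1 and let $t$ be its error. Set $\delta=t/s$ and $c=t\delta+3t\delta^2$.
> 2. For a variable matrix $E$, let $x_i=BE^\top e_i$ and $y_j=AEe_j$. Minimize $|E|_\infty$ over $E$ and $F\in M+\mathcal T$, subject to
> $$\tfrac12\|x_i+y_j\|_2^2-c\le F_{ij}-E_{ij}\le c-\tfrac12\|x_i-y_j\|_2^2\quad\text{for all }i,j.$$
> 3. Output $X=M-\psi(F)$.

**Theorem 5.2.** *There are absolute constants $C,\gamma_0>0$ such that, for $p=\infty$ and $\gamma\le\gamma_0$, Algorithm 2 runs in polynomial time and returns a matrix $X$ of rank $r$ with*
$$|M-X|_\infty\le(1+\gamma+C\gamma^2)\,\mathrm{OPT}.$$

For $p=1$, quadratic terms can be handled to any accuracy in quasi-polynomial time, and $\gamma$ need not be small.

**Theorem 5.3.** *Let $p=1$, $\Gamma\ge1$ and $0<\varepsilon\le1$. If $\gamma\le\Gamma$, a matrix $X$ of rank at most $r$ with $|M-X|_1\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $(mn)^{\mathrm{poly}(\Gamma/\varepsilon)\log(mn)}$.*

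**Remark 1.** Algorithms 1 and 2 need no side information. On every input, Lemmas 3.1 and 3.2(b) also give the certificate $1/\mathrm{OPT}\le1/\lambda+1/s$.

**Remark 2.** Let $M$ be the entrywise integer rounding of an arbitrary matrix $X_0$ of rank $r$, and let $\sigma=\sigma_r(X_0)/\sqrt{mn}$. Uniform weights give $h\ge\sigma-\frac12$. Once $\sigma$ exceeds an absolute constant, Algorithm 2 has error at most $\frac12+\frac1{4\sigma}+O(\sigma^{-2})$, at every rank.

## 6 Lower bounds

**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ and every sufficiently small fixed rational $\gamma>0$, the following is NP-hard: approximate (1) with $p=\infty$ and $r=2$ within ratio $1+(1-\varepsilon)\gamma$, on instances with $\gamma(M)\le\gamma$.*

**Theorem 6.2.** *Assume ETH. There is an absolute constant $c>0$ such that the following holds for every sufficiently small fixed $\gamma>0$ and every $\eta\in(0,1)$. No algorithm with running time $(mn)^{O((\log mn)^{1-\eta})}$ approximates (1) with $p=1$ within ratio $1+c\gamma$ on instances with $\gamma(M)\le\gamma$.*

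**Remark 3.** Theorem 6.1 survives side information of the kind considered in [16]. One may promise all of the following:

- $\mathrm{OPT}=1$;
- an optimal $X^\star$ has both singular values within a factor $1+o(1)$ of a given number;
- the truncated SVD of $M$ is within Frobenius distance $o(\sigma_2(X^\star))$ of $X^\star$.

So, unless P = NP, this information alone cannot give a polynomial-time approximation scheme.

**Remark 4.** Gillis and Shitov [12] show that the rank-one $\ell_\infty$ decision problem is easy when the bipartite graph of entries exceeding the target error is connected. They ask whether rank two is hard under this condition. Our reduction shows that it is.

## 7 Conclusion and future work

For both norms, a spectral gap buys ratio $1+\Theta(\gamma)$ in polynomial time, and no more under standard hypotheses. Beyond that ratio the norms behave differently: $\ell_\infty$ is NP-hard, while $\ell_1$ takes quasi-polynomial time.

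We have not determined the leading constant for $p=1$, which lies between $c$ and 2, or the polynomial-time ratios for $\gamma\ge1/8$. Our algorithms use convex programming. Whether a factored gradient method can match them is open.

## 8 Proofs of lemmata and theorems

### 8.1 Proof of Lemma 2.2

The first inequality follows from (2) and Weyl's inequality. For the second we may assume $\operatorname{rank}X^\star=r$, since otherwise $\mathrm{OPT}_{r-1}=\mathrm{OPT}$.

Every $r$-dimensional subspace has a weight $P$ with $\|x\|_p\le\sqrt r\,\|P^{1/2}x\|_2$ on that subspace. For $p=\infty$ this is the Kiefer–Wolfowitz theorem [15]. For $p=1$, Lewis [18] gives a basis matrix $U$ whose nonzero rows satisfy $\sum_iu_iu_i^\top/\|u_i\|_2=I$. Let $P$ be the Gram matrix of the normalized rows. Then $\|P^{1/2}Ua\|_2=\|a\|_2$, and Cauchy–Schwarz gives $\|Ua\|_1\le\sqrt r\|a\|_2$.

Choose such $P$ and $Q$ for the column and row spaces of $X^\star$. The SVD of $X^\star[P,Q]$ pulls back to $X^\star=\sum_{i\le r}\sigma_ix_iy_i^\top$ with $\|x_i\|_p,\|y_i\|_p\le\sqrt r$. Dropping the last term costs at most $r\sigma_r\le r(h+\mathrm{OPT})$. ∎

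### 8.2 Proofs of Lemmas 3.1 and 3.2

Split $\mathbb R^n=\operatorname{im}G\oplus\ker GM$ and $\mathbb R^m=\operatorname{im}MG\oplus\ker G$. In adapted bases, $M=\operatorname{diag}(I,S)$, $G=\operatorname{diag}(I,0)$, and both $\Pi$ and $\Pi'$ have the form $\operatorname{diag}(0,I)$. The matrix $I-GE$ is invertible exactly when $I-E_{11}$ is, and then
$$F_{22}=E_{22}+E_{21}(I-E_{11})^{-1}E_{12}.$$
So $S-F_{22}$ is the Schur complement of $I-E_{11}$ in $M-E$. This proves Lemma 3.1.

For Lemma 3.2(a), use $|(EGF)_{ij}|\le g\|E^\top e_i\|_p\|Fe_j\|_p$. Iterating gives $|E(GE)^i|_p\le(g|E|_p)^i|E|_p$, which bounds the spectral radius.

For (b), part (a) shows that $F=\phi(E)$ exists and that $|F|_p\le|E|_p+g|E|_p|F|_p$. For $\psi$, replace $G$ by $-G$.

For (c), note that $(I-GE)(I+GF)=I+G\Xi$ is invertible. Since $F=E(I+GF)+\Xi$, we get $\psi(F)-E=\psi(\Xi)(I-GE)$. Now apply (a) and (b). ∎

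### 8.3 Proof of Lemma 4.1

We use the following linear majorant. Given a matrix $Z$ and positive definite $P,Q$, the SVD of $Z[P,Q]$ gives a factorization $Z=UV^\top$ with $|P^{1/2}U|_2^2=|Q^{1/2}V|_2^2=\|Z[P,Q]\|_*$. Then
$$\|Z[P',Q']\|_*\le\ell(P',Q'):=\tfrac12\operatorname{Tr}(U^\top P'U+V^\top Q'V)\tag{4}$$
for all $(P',Q')\in\mathcal W$, with equality at $(P,Q)$.

Guess $t\in[\mathrm{OPT},1.1\,\mathrm{OPT}]$, so that $h>7t$. Let $(P^\star,Q^\star)$ attain $h$, and put
$$\mathcal S=(1-t/h)(P^\star,Q^\star)+(t/h)\mathcal W.$$
The singular values of $M[P,Q]$ are monotone in $P$ and $Q$. Hence $\sigma_r(M[P',Q'])\ge h-t$ on $\mathcal S$. We construct a hyperplane separating $\mathcal S$ from any interior point $(P,Q)$ of $\mathcal W$ with $\sigma_r(M[P,Q])<h-5t$.

Let $\sigma_i$ be the singular values of $M[P,Q]$. Let $\rho$ count the indices $i\le r-1$ with $\sigma_i\ge2t$. Put $k=r-\rho\ge1$ and $\tau=\max(\sigma_r,2t)$, so that $\sigma_{\rho+1}\le\tau<h-5t$.

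In singular bases, write $M[P,Q]=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of order $\rho$. For $|E|_p\le t$, let $E_{ab}$ be the blocks of $E[P,Q]$, and define $Z=Z(E)$ by
$$Z[P,Q]=\operatorname{diag}(0,\ \Sigma_2-E_{22}-C),\qquad C=E_{21}(\Sigma_1-E_{11})^{-1}E_{12}.$$
By (2), $\|C\|_*\le|E_{21}|_2|E_{12}|_2/t\le t/2$. The Schur complement formula gives
$$\operatorname{rank}(M-E-Z)=\rho,\qquad\operatorname{rank}Z=\operatorname{rank}(M-E)-\rho.$$

For $E=E^\star$, the matrix $Z[P,Q]$ has rank at most $k$ and spectral norm at most $\tau+3t/2$. Therefore the convex program
$$\min\{\|\Sigma_2-E_{22}\|_*:|E|_p\le t\}$$
has value at most $k(\tau+3t/2)+t/2$. Solve it to within $t/2$, and let $Z=Z(E)$ for the solution found. Then
$$\|Z[P,Q]\|_*\le k(\tau+3t)<k(h-2t).$$

On the other hand, $M-E-Z$ has rank $\rho$. For $(P',Q')\in\mathcal S$, Weyl's inequality gives
$$\sigma_k(Z[P',Q'])\ge\sigma_r(M[P',Q'])-t\ge h-2t.$$
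Thus the function $\ell$ in (4) is at least $k(h-2t)$ on $\mathcal S$ and is smaller at $(P,Q)$. Computing $\ell$ does not require knowing $h$.

Run the ellipsoid method with these cuts, using a supporting hyperplane of $\mathcal W$ at centers outside its interior. The set $\mathcal S$ is a copy of $\mathcal W$ scaled by $t/h\ge t/|M|_p$, so it cannot survive more than $\mathrm{poly}(m,n)\log(|M|_p/t)$ cuts. Some center therefore has $\sigma_r\ge h-5t\ge h-5.5\,\mathrm{OPT}$. Return the best center over all guesses of $t$. ∎

### 8.4 Proof of Theorem 5.1

Suppose $s>2\,\mathrm{OPT}$. By Lemma 3.1, $\phi(E^\star)\in M+\mathcal T$. Lemma 3.2(b) gives $1/\lambda\ge1/\mathrm{OPT}-1/s>1/s$. So $\psi(F)$ exists, and
$$1/|\psi(F)|_p\ge1/\mathrm{OPT}-2/s.$$
By Lemma 3.1 again, $M-\psi(F)$ has rank $r$. Finally, Lemma 4.1 gives $\mathrm{OPT}/s\le\gamma/(1-6\gamma)<1/2$. ∎

### 8.5 Proof of Theorem 5.2

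We have $\mathrm{OPT}\le t\le(1+O(\gamma))\mathrm{OPT}$ and $\delta=\gamma+O(\gamma^2)\le1/2$. Put $D=F-E-EGE$. Since $(EGE)_{ij}=\langle x_i,y_j\rangle$, the convex constraints of Step 2 are equivalent to
$$|D_{ij}|\le c-\tfrac12\big(\|x_i\|_2^2+\|y_j\|_2^2\big).\tag{5}$$

For $E=E^\star$ and $F=\phi(E^\star)$, we have $D=EGEGF$, so $|D|_\infty\le2t\delta^2$. Also $\|x_i\|_2^2,\|y_j\|_2^2\le t^2/s=t\delta$. This pair therefore satisfies (5) with slack $t\delta^2$.

Hence the minimizer $(E,F)$ has $|E|_\infty\le\mathrm{OPT}$ and $|D|_\infty\le c$. Its defect $\Xi=F-E-EGF=D-EG(D+EGE)$ satisfies
$$|\Xi|_\infty\le c+\delta(c+t\delta)=t\delta+O(t\delta^2).$$
Lemma 3.2(c) gives $|\psi(F)|_\infty\le\mathrm{OPT}+t\delta+O(t\delta^2)$, which is the claimed bound. Lemma 3.1 gives the rank. ∎

### 8.6 Proof of Theorem 5.3

We need a standard form of correlation rounding [5, 7, 24], and include its proof.

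**Lemma 8.1.** *Let $\mathcal C\subseteq\mathbb R^N\times\mathbb R^{N\times N}$ be the projection of a given polyhedron. Suppose it contains $(w,ww^\top)$ for some $\|w\|_1\le R$. For $0<\eta\le1\le R$, one can find $(w',Z)\in\mathcal C$ with $|Z-w'w'^\top|_1\le\eta$ in time $N^{O(R^4\eta^{-2}\log N)}$ times a polynomial in the input size.*

*Proof.* Let $K=\lceil2R^4\eta^{-2}\ln(2N)\rceil$. We seek an exchangeable law of $\xi_1,\dots,\xi_{K+2}\in\{\pm Re_1,\dots,\pm Re_N\}$ with the following property. For every $i\le K$ and every value of $(\xi_1,\dots,\xi_i)$ of positive probability, the conditional mean of $(\xi_{i+1},\xi_{i+1}\xi_{i+2}^\top)$ lies in $\mathcal C$.

After each constraint is multiplied by the probability of its conditioning event, this is a linear program. Independent samples with mean $w$ show that it is feasible.

For any solution, let $H_i$ be the entropy of $\xi_{i+1}$ given $\xi_1,\dots,\xi_i$. By exchangeability,
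$$I(\xi_{i+1};\xi_{i+2}\mid\xi_1,\dots,\xi_i)=H_i-H_{i+1}.$$
These terms sum to at most $\ln(2N)$. So under some conditioning the mutual information is at most $\eta^2/(2R^4)$. By Pinsker's inequality, the pair is then within $\ell_1$ distance $\eta/R^2$ of the product of its two equal marginals. Its conditional moments are the required $(w',Z)$, and we find them by enumeration. ∎

Guess OPT and rescale so that $1/(1+\varepsilon)\le\mathrm{OPT}\le1$. Then $h\ge1/(2\Gamma)$. Put
$$j=\lceil6\Gamma\rceil,\qquad k=3j,\qquad f=12k.$$
The algorithm tries all guesses and keeps its best output of rank at most $r$. We analyze the correct guesses.

**Step 1: linearizing all but $k$ directions.** We find $E_0$ with $|E_0|_1\le1$ and an outer inverse $G$ of $M'=M-E_0$. With $E'=E^\star-E_0$, they will satisfy
$$\operatorname{rank}G=\max(r-k,0),\qquad\|G\|\le k,\qquad|\phi(E')|_1\le6k.\tag{6}$$
From now on $\Pi,\Pi',\mathcal T$ refer to $M'$. Note that $M'-E'=X^\star$.

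If $r\le k$, take $E_0=0$ and $G=0$. Otherwise consider
$$\Psi(P,Q)=\sum_{i>r-j}\sigma_i(M[P,Q])=\min_{\operatorname{rank}L\le r-j}\|(M-L)[P,Q]\|_*.$$
By (4), $\Psi$ is concave, with computable supergradients at interior points. Its maximum is at least $jh\ge3$, so the ellipsoid method finds weights with $\Psi\ge2$.

By (2), the terms with $i>r$ sum to at most 1. Hence $\sigma_{r-j+1}(M[P,Q])\ge1/j$. Also $\sigma_{2j+2}(E^\star[P,Q])\le1/(2j)$, so Weyl's inequality gives $\sigma_{r-k}(X^\star[P,Q])\ge1/(2j)$.

The matrix $E^\star$ is the mean of a distribution on the matrices $\pm e_ae_b^\top$, each of weighted Frobenius norm at most 1. Sampling shows that some average $E_0$ of $64j^2$ of them satisfies $|E'[P,Q]|_2\le1/(8j)$. We enumerate all such averages.

For the correct one, $\sigma_{r-k}(M'[P,Q])\ge3/(8j)$. Apply (3) to $M'$ with $\rho=r-k$. Then $\|G\|\le8j/3$ and $\sigma_1(AE'B^\top)\le1/3$. Since
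$$\phi(E')=E'+E'B^\top(I-AE'B^\top)^{-1}AE'$$
and $|E'|_1\le2$, we get $|\phi(E')|_1\le2+16j<6k$. This proves (6).

**Step 2: removing large pivots.** Let $\lambda=\min\{|F|_1:F\in M'+\mathcal T\}$. Linear programming duality gives a matrix $W$ with
$$|W|_\infty\le1,\qquad W^\top=\Pi'W^\top\Pi,\qquad\langle W,M'\rangle=\lambda.$$
Every entry of $W^\top M'W^\top$ has the form $a^\top M'b$, where $a$ is a column and $b^\top$ a row of $W$. These vectors satisfy $a^\top M'G=0$ and $GM'b=0$.

While $\operatorname{rank}G<r$ and some such entry has modulus at least $kf$, replace $G$ by $G+G_1$, where $G_1=ba^\top/(a^\top M'b)$, and recompute $\lambda$ and $W$. The new matrix is an outer inverse of $M'$. Its rank, which equals $\operatorname{Tr}((G+G_1)M')$, is larger by one. So there are at most $k$ updates.

Let $F^\star=\phi(E')$ for the current $G$. Since
$$I-(G+G_1)E'=(I-G_1F^\star)(I-GE'),$$
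an update replaces $F^\star$ by $F^\star(I-G_1F^\star)^{-1}$. By Lemma 3.2(b), it lowers $1/|F^\star|_1$ by at most $1/(kf)$. By induction, $F^\star$ exists throughout, $|F^\star|_1\le f$, and $\|G\|\le k+1$.

**Step 3: the remaining directions are bounded.** At termination, let $k'=r-\operatorname{rank}G\le k$. Let $F_0$ attain $\lambda$, and set $D=F_0-F^\star$. Then $|D|_1\le\lambda+f$, and $\Pi D\Pi'$ has rank at most $k'$ by Lemma 3.1.

Give $\operatorname{im}\Pi$ the quotient norm $\|z\|=\min\{\|x\|_1:\Pi x=z\}$. Take an Auerbach basis $(\Pi x_l)$ of the column space of $\Pi D\Pi'$, with $\|x_l\|_1=1$. By the Hahn–Banach theorem, its dual functionals are given by vectors $a_l$ with $a_l^\top\Pi=a_l^\top$ and $\|a_l\|_\infty\le1$.

Put $y_l=D^\top a_l$ and $L=\sum_{l\le k'}x_ly_l^\top$, padding with zeros if needed. Then $\Pi L\Pi'=\Pi D\Pi'$, so
$$F^\star+L\in M'+\mathcal T,\qquad\|y_l\|_1\le\lambda+f,\qquad|L|_1\le k(\lambda+f).\tag{7}$$

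We claim that $\lambda=O(k^5)$. If $k'=0$, then $\lambda\le f$. Assume $k'>0$ and $\lambda>f$. Since $W\perp\mathcal T$, (7) gives $\operatorname{Tr}(W^\top L)\ge\lambda-f$. So $W^\top L$ has an eigenvalue of modulus at least $(\lambda-f)/k$.

Also $W^\top TW^\top=0$ for $T\in\mathcal T$. The stopping rule and (7) therefore give $|W^\top LW^\top|_\infty\le kf+f$. Applying the spectral radius bound of Lemma 3.2(a) to $(W^\top L)^2=(W^\top LW^\top)L$ yields
$$(\lambda-f)^2/k^2\le(k+1)f\cdot k(\lambda+f).$$
This proves the claim.

**Step 4: solving a quadratic system.** Consider the following system in $w=(E,F,x_1,y_1,\dots,x_{k'},y_{k'})$:
$$|E+E_0|_1\le1,\qquad F=E+EGF,\qquad F+\sum_lx_ly_l^\top\in M'+\mathcal T.$$
It has $O(mn)$ variables. By (7), it has a solution with $E=E'$, $F=F^\star$ and $\|w\|_1=O(k^6)$.

Write $EGF=\Lambda_1(ww^\top)$ and $\sum_lx_ly_l^\top=\Lambda_2(ww^\top)$. The linear maps $\Lambda_1$ and $\Lambda_2$ have $\ell_1\to\ell_1$ norms at most $k+1$ and 1. Replace $ww^\top$ by $Z$ and apply Lemma 8.1.

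From its output, form $\widehat L=\sum_lx_ly_l^\top$ and $\widehat F=F+\Lambda_2(Z)-\widehat L$. Then $\widehat F+\widehat L\in M'+\mathcal T$ exactly. Since $|E|_1\le2$, we also have $|\widehat F-E-EG\widehat F|_1=O(k\eta)$.

Take $\eta$ to be a small constant multiple of $\varepsilon/k^2$. Lemma 3.2(c) gives $|\psi(\widehat F)-E|_1\le\varepsilon$. By Lemma 3.1, $X=M'-\psi(\widehat F)$ has rank at most $\operatorname{rank}G+k'=r$. Finally,
$$|M-X|_1\le|E+E_0|_1+\varepsilon\le(1+\varepsilon)^2\,\mathrm{OPT}.$$
Replacing $\varepsilon$ by $\varepsilon/3$ gives the ratio. There are $(mn)^{O(\Gamma^2)}$ choices of $E_0$, so Lemma 8.1 gives the running time. ∎

### 8.7 Proof of Theorem 6.1

Austrin, Guruswami and Håstad [3] prove that, for every odd $w\ge3$, it is NP-hard to distinguish two kinds of $w$-uniform hypergraphs:

- *Yes:* some coloring $\chi$ by $\pm1$ has $|\sum_{v\in e}\chi_v|=1$ on every edge $e$.
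- *No:* every two-coloring has a monochromatic edge.

Fix an odd $w>3/\varepsilon$, put $\Lambda=3w^2+1$, and let $L$ be large in terms of $w$. Let $H=1/\gamma$. Implied constants depend only on $\varepsilon$.

**A bilinear system.** We introduce row variables $\alpha\in\mathbb R^2$ and column variables $\beta\in\mathbb R^2$. Each is confined to an axis-parallel box whose two half-widths sum to at most 1. Some pairs $(\alpha,\beta)$ carry one *test* of the form $\varsigma\,\alpha\cdot\beta\le\theta$, with $\varsigma=\pm1$.

For each vertex $v$, take $\alpha_v\in[-1,1]\times\{L\}$ and $\beta_v\in[-1,1]\times\{0\}$, with the test $\alpha_v\cdot\beta_v\ge1$.

For each edge $(v_1,\dots,v_w)$ and each sign $\sigma=\pm1$, take a fresh chain of variables:

- rows $\alpha_0,\dots,\alpha_w$, where $\alpha_k$ has center $\frac Lw(1,k)$ and half-widths $(1,0)$, except that $\alpha_0$ and $\alpha_w$ have half-widths $(1/w,0)$;
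- columns $\beta_1,\dots,\beta_w$, with center $(\Lambda,0)$ and half-widths $(\frac12,\frac12)$.

For $1\le k\le w$, the tests are
$$\sigma\,\alpha_{v_k}\cdot\beta_k\ge0,\qquad\sigma\,\alpha_{k-1}\cdot\beta_k\ge\sigma L\Lambda/w,\qquad\sigma\,\alpha_k\cdot\beta_k\le\sigma L\Lambda/w.\tag{8}$$

In the Yes case the system is solvable. Take $\alpha_v=(\chi_v,L)$ and $\beta_v=(\chi_v,0)$. With $s_k=\chi_{v_1}+\dots+\chi_{v_k}$, take
$$\alpha_k=\frac1w(L+s_k,\ Lk),\qquad\beta_k=\frac{L\Lambda}{L+s_{k-1}-(k-1)\chi_{v_k}}\Big(1,-\frac{\chi_{v_k}}L\Big).$$
Since $\alpha_k=\alpha_{k-1}+\alpha_{v_k}/w$, all the tests (8) hold with equality. For large $L$, all variables lie in their boxes.

**The matrix.** There is one row for each $\alpha$ and one column for each $\beta$. There are also six *anchor* rows and six anchor columns, indexed by $d\in\{\pm e_1,\pm e_2,(1,1),(1,-1)\}$. Set
$$M_{dd'}=H\,d\cdot d',\qquad M_{\alpha d}=\max_{z\in\mathrm{box}(\alpha)}z\cdot d-1,\qquad M_{d\beta}=\max_{z\in\mathrm{box}(\beta)}z\cdot d-1.$$
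For a tested pair set $M_{\alpha\beta}=\varsigma(\theta/H-1)$. All other entries are zero. Weights $\frac12$ on the anchors $(1,\pm1)$ show that $h\ge H$.

**Yes case.** Assign the vectors $Hd$ and $\alpha$ to the rows, and $d$ and $\beta/H$ to the columns. Their inner products form a matrix $X$ of rank two, equal to $M$ on the anchor block.

Each box has width at most 2 along each linear form $z\mapsto z\cdot d$. So the other entries of anchor rows and columns have error at most 1. On a tested pair,
$$\varsigma(X_{\alpha\beta}-M_{\alpha\beta})=1-(\theta-\varsigma\,\alpha\cdot\beta)/H\in[0,1]$$
for large $H$. Untested pairs have error $O(1/H)$. Thus $\mathrm{OPT}\le1$ and $\gamma(M)\le\gamma$.

**No case.** Suppose $X$ has rank at most two and error at most $1+(1-\varepsilon)/H$. Its submatrix $K$ on the anchors $e_1,e_2$ equals $HI+O(1)$ and is invertible.

For a variable row, let $\alpha$ be its two entries in the columns $e_1,e_2$. Define $\beta$ likewise for a variable column. These vectors are $O(1)$. The identity $X=X_{:,\{e_1,e_2\}}K^{-1}X_{\{e_1,e_2\},:}$ gives
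$$X_{\alpha d}=\alpha\cdot d+O(1/H),\quad X_{d\beta}=d\cdot\beta+O(1/H),\quad HX_{\alpha\beta}=\alpha\cdot\beta+O(1/H).$$
Hence every variable is within $O(1/H)$ of its box, and every test is violated by at most $1-\varepsilon+O(1/H)$.

Let $x_v$ be the first coordinate of $\alpha_v$. The vertex test gives
$$|x_v|\ge\varepsilon-O(1/H).\tag{9}$$
Combining the three tests (8) gives $\sigma(\alpha_k-\alpha_{k-1}-\alpha_{v_k}/w)\cdot\beta_k\le3$. The vector in parentheses has second coordinate $O(1/H)$, and $\beta_k$ has first coordinate at least $3w^2$. So
$$\sigma(\alpha_{k,1}-\alpha_{k-1,1}-x_{v_k}/w)\le1/w^2+O(1/H).$$
Sum over $k$, and use $|\alpha_{w,1}-\alpha_{0,1}|\le2/w+O(1/H)$. The chains for the two signs $\sigma$ together give
$$\Big|\frac1w\sum_{k}x_{v_k}\Big|\le\frac3w+O(1/H).$$
Since $3/w<\varepsilon$, this and (9) show, for large $H$, that no edge is monochromatic under $v\mapsto\operatorname{sign}x_v$. This is a contradiction.

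An algorithm with ratio $1+(1-\varepsilon)\gamma$ would find such an $X$ in the Yes case, so it would distinguish the two cases. ∎

*Proof of Remarks 3 and 4.* The graph of entries with modulus greater than 1 is connected. Indeed, the anchors are connected to each other, $M_{\alpha_v\beta_v}=1+1/H$, and every variable other than the $\beta_v$ is joined to an anchor. This gives Remark 4.

For Remark 3, add an untested row with box $\{0\}$. Error below 1 would force its vector to satisfy $\alpha\cdot(d+O(1/H))<0$ for all four $d\in\{\pm e_1,\pm e_2\}$, which is impossible. So $\mathrm{OPT}=1$ in the Yes case, and the matrix $X$ constructed there is optimal.

Now repeat each anchor row and column $(1,\pm1)$ a total of $N$ times, where $N=n_0^2$ and $n_0$ is the number of rows and columns so far. Then $|M-X|_2=O(\sqrt{Nn_0})=o(N)$, while both singular values of $X$ are $(2+o(1))HN$. The truncated SVD of $M$ is within $2|M-X|_2$ of $X$. ∎

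### 8.8 Proof of Theorem 6.2

The quasi-linear PCP theorem [11] and the linear-size reductions of [22] give constants $\Delta\ge2$ and $\varepsilon_0>0$ with the following property. Under ETH, for every $\eta>0$, the maximum cut of a graph with $N$ edges and degrees at most $\Delta$ cannot be estimated within $\varepsilon_0N$ in time $2^{O(N^{1-\eta})}$.

Discard isolated vertices and let $S_0$ be the signed edge–vertex incidence matrix. The maximum of $x^\top S_0y$ over $\|x\|_\infty,\|y\|_\infty\le1$ is twice the maximum cut.

**Blocks.** Greedily partition the rows into $O(\sqrt N)$ blocks of size $O(\sqrt N)$, so that rows in one block have disjoint supports. Say that two columns conflict if their supports meet a common row block. Each column has $O(\sqrt N)$ conflicts. So the columns can also be greedily partitioned into $O(\sqrt N)$ conflict-free blocks of size $O(\sqrt N)$. Each pair of blocks now contains at most one nonzero entry.

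Pad with zeros to get $b=O(\sqrt N)$ blocks of one common size on each side. Add two coordinates, $0$ and $*$, to every block, and call the resulting block size $D$. In each pair of blocks without a nonzero entry, put a 1 at position $(*,*)$.

The resulting matrix $S$ has exactly one nonzero entry, equal to $\pm1$, in each pair of blocks. Let
$$\mathrm{val}=b^{-2}\max_{\|x\|_\infty,\|y\|_\infty\le1}x^\top Sy\in[0,1].$$
The number $b^2\,\mathrm{val}$ is twice the maximum cut plus a known integer. Since $b^2=O(N)$, estimating val within some absolute constant $\varepsilon_1>0$ is as hard as the problem above.

**A rank-one problem.** On $\mathbb R^{bD}$ use the norm $\|x\|=b^{-1}\sum_u\|x_u\|_\infty$, where $x_u$ is block $u$. On $\mathcal X=\mathbb R^2\oplus\mathbb R^{bD}$ use the norm $|z_1|+|z_2|+\|x\|$.

Let $\|\cdot\|_\pi$ denote the projective norm, that is, the least value of $\sum_i\|u_i\|\|v_i\|$ over decompositions $\sum_iu_iv_i^\top$ of a matrix. It is additive over the blocks of $\ell_1$-sums. Let $e$ be the indicator vector of the coordinates $0$, and put
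$$T=\begin{pmatrix}H&H&e^\top\\H&H&-e^\top\\e&-e&4S/H\end{pmatrix}.$$
We claim that, for $H$ above an absolute constant,
$$\omega:=\min_{\operatorname{rank}Y\le1}\|T-Y\|_\pi=4+(4-\mathrm{val})/H.\tag{10}$$
Write $Y=H^{-1}(H\alpha_1,H\alpha_2,x)(H\beta_1,H\beta_2,y)^\top$. Its cost is
$$H\sum_{i,j}|1-\alpha_i\beta_j|+\|e-\beta_1x\|+\|e+\beta_2x\|+\|e-\alpha_1y\|+\|e+\alpha_2y\|+\frac{\|4S-xy^\top\|_\pi}H.$$

For the upper bound, take all $\alpha_i=\beta_j=1$. Let $x,y$ attain val, with zeros at the coordinates $0$ and signs elsewhere. Each of the four middle terms is then 1.

Consider a pair of blocks $(u,v)$ whose nonzero entry is $\sigma$, at position $(i,j)$. Write $x_u=\xi e_i+x'$ and $y_v=\zeta e_j+y'$, where $x'_i=y'_j=0$. The four matrices $(\xi e_i\pm x')(\zeta e_j\pm y')^\top$ sum to $4\xi\zeta e_ie_j^\top$, and one of them is $x_uy_v^\top$.

So if $\sigma\xi\zeta=1$, the block $4\sigma e_ie_j^\top-x_uy_v^\top$ has projective norm at most 3 with respect to $\ell_\infty$. Otherwise its norm is at most 5. Averaging over the pairs gives $\|4S-xy^\top\|_\pi\le4-\mathrm{val}$.

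For the lower bound, take a solution of cost at most 5, and let $\kappa=\max|1-\alpha_i\beta_j|\le5/H$. Rescale its factors so that $\alpha_1=1$. Then all $\alpha_i,\beta_j$ are $1+O(\kappa)$, and $\|x\|,\|y\|=O(1)$. Setting all $\alpha_i,\beta_j$ to 1 saves at least $H\kappa$ and costs $O(\kappa)$, so we may do so.

Let $\bar x,\bar y$ be the truncations of $x,y$ to $[-1,1]$, and let $\mu=\|x-\bar x\|+\|y-\bar y\|$. Since
$$\|e_u-x_u\|_\infty+\|e_u+x_u\|_\infty\ge2\max(1,\|x_u\|_\infty),$$
the four middle terms total at least $4+2\mu$. Also $\|xy^\top-\bar x\bar y^\top\|_\pi=O(\mu)$. The functional $b^{-2}\langle S,\cdot\rangle$ has norm at most 1, so $\|4S-\bar x\bar y^\top\|_\pi\ge4-\mathrm{val}$. The cost is thus at least $4+2\mu+(4-\mathrm{val}-O(\mu))/H$. This proves (10).

**Transfer to the entrywise norm.** Let $\Phi$ have as columns the two coordinate vectors of $\mathbb R^2$, followed by $b$ times every sign vector of a single block. It has $m=2+b2^D=2^{O(\sqrt N)}$ columns and maps the $\ell_1$ ball onto the unit ball of $\mathcal X$. Hence
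$$\omega=\min\{|F|_1:\operatorname{rank}(T-\Phi F\Phi^\top)\le1\}.$$

Let the $r_0$ columns of $K$ be a basis of $\ker\Phi$, and let $R$ be a right inverse of $\Phi$. Define $J$ by $JK=I$ and $JR=0$. Set
$$M=RTR^\top+H'KK^\top,\qquad r=r_0+1,\qquad G=J^\top J/H'.$$
Then $G$ is an outer inverse of $M$ of rank $r_0$, with $\Pi=R\Phi$ and $\Pi'=\Pi^\top$. Lemma 3.1 gives
$$\operatorname{rank}(M-E)=r_0+\operatorname{rank}(T-\Phi\,\phi(E)\,\Phi^\top).$$
For large $H'$, Lemma 3.2(b) applied in both directions gives $|1/\mathrm{OPT}-1/\omega|\le|G|_\infty$. An integer $H'$ with $\mathrm{poly}(m)$ bits therefore ensures $|\mathrm{OPT}-\omega|\le\varepsilon_1/(2H)$ and $\mathrm{OPT}\le5$.

It remains to bound $h$. Let $A$ consist of the row $(\frac12,\frac12,0,\dots,0)$, which is half the sum of the first two rows of $\Phi$, followed by the rows of $\theta J$. Choose $\theta>0$ so that all columns of $A$ have Euclidean norm at most 1. Then $A^\top A$ is a weight, and
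$$AMA^\top=\operatorname{diag}(H,\ \theta^2H'I).$$
Taking also $H'\ge H/\theta^2$ gives $h\ge H$.

Choose $H=\lceil5/\gamma\rceil\le6/\gamma$, so that $\gamma(M)\le\gamma$. A $(1+c\gamma)$-approximation determines OPT within $5c\gamma$. By (10), it determines val within $30c+\varepsilon_1/2$, which equals $\varepsilon_1$ for $c=\varepsilon_1/60$. Its running time would be $m^{O((\log m)^{1-\eta})}=2^{O(N^{1-\eta/2})}$, contradicting ETH. ∎

## 9 Connections with other related work

Our parameter plays the role that the separation condition of Ostrovsky et al. [21] plays for $k$-means. Recovery theorems for robust PCA [8] assume incoherence and sparse errors. Here the residual is arbitrary, and the guarantee concerns the objective value.

For $p=1$, the number $h$ is the $r$-th Hilbert number [6] of $M:\ell_\infty\to\ell_1$. For $p=\infty$, the little Grothendieck theorem places it within an absolute factor of the Hilbert number of $M:\ell_1\to\ell_\infty$. Recent papers compare Hilbert numbers with approximation numbers [26] and with skeleton approximations [27]. Lemma 2.2 is an elementary bound of that kind. The concavity behind (4) is familiar from the dual description of the $\gamma_2$ norm [17].

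Lemma 3.1 is a form of the Schur complement rank formula, which also underlies Wedderburn rank reduction [10] and cross approximation [14]. For invertible $M$ and $r=n-1$, the role of $\|M^{-1}\|$ goes back to Poljak and Rohn [23]. The constraints of Algorithm 2 are in the spirit of McCormick's envelopes [20], and the choice of $E_0$ uses Maurey's sampling argument.

Anderson, Bakshi and Hopkins [2] apply correlation rounding and Auerbach bases to low-rank approximation at fixed rank. We apply these tools after linearization has removed all but $O(\Gamma)$ directions, which is why $r$ leaves the exponent. Grouping variables into blocks of size $\sqrt N$ follows the birthday repetition idea of [1].
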